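\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{FFT on weight lattices of simple Lie groups,\\ uniformly in rank and level}
\author{Claude}
\date{Autonomous unpublished manuscript}

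\begin{document}
\maketitle

\begin{abstract}
We consider the discrete transforms of multivariate Chebyshev polynomials on the weight and coweight grids in the fundamental simplex of an irreducible root system. We show that every such transform with $N$ nodes can be computed with $O(N\sqrt{\log N}\log\log N)$ operations. The constant is absolute, so it does not depend on the rank or on the order of the Weyl group, and the level is arbitrary. If the rank is at most the $(1-\varepsilon)$-th power of the level, the bound is $O(\varepsilon^{-1}N\sqrt{\log N})$. We count exact complex operations with precomputed constants, and we use the recent $O(M\sqrt{\log M})$ algorithm for abelian groups of order $M$ as a subroutine. With the classical FFT the same bounds hold with $\log N$ in place of $\sqrt{\log N}$. Multiplication in fusion rings is an application.
\end{abstract}

\section{Introduction}

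The algorithm of Cooley and Tukey \cite{CT} has counterparts for many bases other than the exponentials. For polynomial bases, algebraic signal processing theory derives them from stepwise decompositions of polynomial algebras \cite{PM,PR}. Seifert \cite{Seifert} proved two decomposition theorems of this kind in several variables and proposed them as a scheme for the Chebyshev polynomials of root systems \cite{HW}. They give $O(N\log N)$ algorithms provided that the basis changes in the recursion are sparse. He verified this in radix two for the types $A_2$ and $C_2$.

Orthogonal Chebyshev transforms exist for every root system. Their nodes form a grid of some level $n$ in the fundamental simplex \cite{HP,HWa}. They underlie cubature formulas \cite{MP}, and they include the Kac--Peterson matrices of affine Lie algebras. Three approaches to computing them in higher rank can be distinguished.

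The first one unfolds the simplex under the Weyl group $W$ and applies an ordinary FFT on the torus, see for instance \cite{MK}. For a fixed root system this loses only a constant factor, but that factor can be as large as $|W|$. For the polynomials of the first kind of type $A_d$ at level $n=d$, the simplex has fewer than $4^d$ nodes and the torus has more than $d^d$. For large $d$, unfolding is then slower than multiplication by the dense matrix.

The second approach removes the redundancy inside the Cooley--Tukey recursion. This is done by the symmetric FFT of van der Hoeven, Lebreton and Schost \cite{HLS} and by crystallographic FFTs, which Hou, Jiang and Tang \cite{HJT} have formulated in every dimension. These methods treat a given group and rest on a factorization of the grid size. To our knowledge they give no near-linear bound that is uniform in the group.

The third approach comes from physics. An FFT made of two-coordinate gates can be lifted gate by gate to exterior powers \cite{Ferris,EFH}. This avoids the factor $|W|$ for antisymmetrized Fourier and sine transforms at suitable lengths. It takes a separate pass over the data for each gate. In type $A_d$ it also computes too much, since the exterior power is larger than the simplex by the factor $n/(d+1)$.

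Meanwhile the cost of the ordinary transform has dropped. OpenAI \cite{OAI} obtained a power saving in the logarithm. It is now known that the Fourier transform of an abelian group of order $M$ takes $O(M\sqrt{\log M})$ operations. We use this in the form proved by Ye \cite[Thm.~14.2]{Ye}, who credits the operation count to Alman. By unfolding one gets $O(N\sqrt{\log N})$ for each fixed root system, again with a constant that grows like $|W|$.

We remove the dependence on the root system. For every irreducible root system of rank $d$, every level $n$, both standard grids and every sign character, Theorem~\ref{thm:main} computes the transform of size $N\ge4$ and its inverse with
\[
 O\Bigl(N\sqrt{\log N}\cdot\min\Bigl\{\log\log N,\ \frac{\log 2n}{\log(2+n/d)}\Bigr\}\Bigr)
\]
operations. The constant is absolute and there is no sparsity hypothesis. Operations are exact, and constants are precomputed.

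The paper proceeds as follows. In Sect.~\ref{sec:rounds} we factor Fourier, sine and cosine matrices of any size, without padding, into a bounded number of direct sums of Fourier matrices of $2$-groups. The closest earlier result is the factorization of the Fourier matrix of size $n$ into $O(\log^4n)$ layers of two-coordinate gates in \cite{OAI}. From there we take the Newton factorization, the use of borrowed coordinates, and the idea of treating a whole layer as a direct sum of Kronecker products. In Sect.~\ref{sec:powers} we lift these factorizations to symmetric and exterior powers. In Sect.~\ref{sec:lattices} we treat the root systems, where the main work is to avoid the loss of $n/(d+1)$ in type $A$. We also show, for a family of type $C$ with unbounded rank, that a better order would improve the ordinary Fourier transform.

\section{A block perspective on trigonometric transforms}\label{sec:rounds}

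We write $e(t)=\exp(2\pi i t)$ and $F_n=[e(jk/n)]_{0\le j,k<n}$, and $F_\Gamma$ is the character table of a finite abelian group $\Gamma$. Logarithms have base $2$. The \emph{cost} $L(A)$ of a matrix is the least number of additions, subtractions and multiplications by complex constants that compute $x\mapsto Ax$. We use two standard facts. If $A$ has at most $N$ rows and columns, then $L(A^\top)=O(L(A)+N)$ \cite[Ch.~13]{BCS}. Interpolation at $b$ fixed distinct nodes costs $O(b\log^2 2b)$ \cite[Ch.~10]{GG}.

Fix $\alpha\in[\half,1]$, put $h(N)=(\log 2N)^\alpha$, and suppose that
\begin{equation}\label{eq:fft}
 L(F_\Gamma)=O\bigl(|\Gamma|\,h(|\Gamma|)\bigr)\qquad\text{for all finite abelian groups }\Gamma .
\end{equation}
For $\alpha=1$ this is classical \cite{CT,Bluestein}. It also holds for $\alpha=\half$. Indeed, by \cite[Thm.~14.2]{Ye}, for each integer $t>\sqrt{\log|\Gamma|}$ the matrix $F_\Gamma$ is a product of $t$ complex matrices with $t|\Gamma|+O(|\Gamma|\sqrt{\log|\Gamma|})$ nonzero entries in total, uniformly in $\Gamma\neq0$. All our implied constants depend only on the one in \eqref{eq:fft}.

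\begin{definition}
A \emph{round} is a matrix $M(F_{\Gamma_1}\oplus\dots\oplus F_{\Gamma_s})M'$, where $M,M'$ are invertible monomial matrices and the $\Gamma_i$ are abelian $2$-groups, possibly trivial. For an invertible matrix $A$, let $\rho(A)\geq1$ be the least number of rounds with product $A$.
\end{definition}

Inverses, transposes, direct sums and Kronecker products of rounds are rounds. So $\rho(A^{-1})=\rho(A^\top)=\rho(A)$, and for any number of matrices
\begin{equation}\label{eq:rho}
 \rho\Bigl(\bigoplus A_i\Bigr),\ \rho\Bigl(\bigotimes A_i\Bigr)\le\max_i\rho(A_i).
\end{equation}
If $A$ has size $n$, then $L(A)=O(\rho(A)\,n\,h(n))$. An invertible $2\times2$ matrix without zero entries is, after scaling rows and columns, of the form $F_2\diag(1+t,1-t)F_2$. This applies to $F_2\mat{1&2\\0&1}$, so $\rho(\mat{1&1\\0&1})\le3$. By Gaussian elimination $\rho$ is always finite, and it is bounded on matrices of bounded size.

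Fix a size $n\ge2$ and let $m$ be the largest power of two with $2m\le n$. Call an $m\times m$ matrix \emph{short} if it is a sum of boundedly many products of boundedly many diagonal matrices, permutation matrices and copies of $F_m$. Call a matrix with at most $4m$ rows and columns \emph{structured} if, after padding with zeros to size $4m$, its sixteen $m\times m$ blocks are short. Sums, products, transposes and submatrices of structured matrices are structured. We use only a fixed number of such operations, so all bounds are absolute.

Define polynomials by $\sum_kU_k(\xi)t^k=(1-\xi t+t^2)^{-1}$. A \emph{Chebyshev matrix} is a square matrix $V=[U_k(\xi_j)]_{j,k\geq0}$ with distinct nodes of the form $\xi_j=z_j+z_j^{-1}$, where $z_j=z_0q^j$.

\begin{lemma}\label{lem:structured}
Toeplitz matrices, Hankel matrices, matrices of rank one, Chebyshev matrices and their inverses are structured, whenever their size is at most $n$.
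\end{lemma}

\begin{proof}
An $m\times m$ Toeplitz matrix is the sum of a circulant and a skew-circulant matrix. Both are diagonalized by $F_m$, up to diagonal scaling, so they are short. Hankel matrices are permuted Toeplitz matrices, and a matrix of rank one is a scaled all-ones matrix.

The matrix $[q^{jk}]$ is a scaled Hankel matrix, because $jk=\binom{j+k}2-\binom j2-\binom k2$. We have $U_k(\xi_j)=(z_j^{k+1}-z_j^{-k-1})/(z_j-z_j^{-1})$ except in at most two rows. Hence $V$ is structured.

For the inverse we use a Bezoutian. The generating function gives
\[
 U_i(\xi)-U_i(\xi')=(\xi-\xi')\sum_{k+l=i-1}U_k(\xi)U_l(\xi').
\]
Write $\pi=\prod_j(\xi-\xi_j)=\sum_i\pi_iU_i$ and let $B$ be the Hankel matrix $[\pi_{k+l+1}]$. Then $VBV^\top=\diag(\pi'(\xi_j))$, so $V^{-1}=BV^\top\diag(\pi'(\xi_j))^{-1}$.
\end{proof}

For disjoint sets $I,J$ of coordinates of $\C^n$, the \emph{shear} by a matrix $Z$ is the map $x_I\mapsto x_I+Zx_J$ that fixes all other coordinates.

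\begin{lemma}\label{lem:shear}
A shear by a structured matrix has $\rho=O(1)$. If $Z$ and $Z^{-1}$ are structured and of size at most $n/2$, then the $n\times n$ matrix $Z\oplus Z^{-1}\oplus I$ has $\rho=O(1)$.
\end{lemma}

\begin{proof}
The shear by a sum is the product of the shears by the summands. So it suffices to treat one of the sixteen blocks. As $n\ge2m$, we can enlarge its row and column sets to disjoint sets of size $m$. Write each diagonal factor in this short block as a sum of two invertible diagonal matrices. The block becomes a bounded sum of invertible matrices $Y$ with $\rho(Y)=O(1)$. The shear by $Y$ is $(Y\oplus I)\mat{I&I\\0&I}(Y^{-1}\oplus I)$, and \eqref{eq:rho} applies.

The second claim follows from Whitehead's identity
\[
 Z\oplus Z^{-1}=\mat{I&Z\\0&I}\mat{I&0\\-Z^{-1}&I}\mat{I&Z\\0&I}\mat{0&-I\\I&0}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:toeplitz}
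Invertible triangular Toeplitz matrices and the matrices $F_n$ have $\rho=O(1)$.
\end{proposition}

\begin{proof}
Let $T(f)$ be the lower triangular Toeplitz matrix of a power series $f$. We may assume $f(0)=1$. Split the $n$ coordinates into at most three intervals of length at most $n/2$. Then $T(f)$ is the product of its block diagonal part and at most two structured shears. It remains to treat $T(f)\oplus I$, where $T(f)$ now has size at most $n/2$.

The equation $g(2z)=f(z)g(z)$ has a solution with $g(0)=1$, determined by $(2^k-1)g_k=\sum_{i\ge1}f_ig_{k-i}$. With $G=T(g)$ and $\Delta=\diag(2^k)$ we have $T(f)=\Delta G\Delta^{-1}G^{-1}$. Therefore
\[
 T(f)\oplus I=(\Delta\oplus I)(G\oplus G^{-1})(\Delta^{-1}\oplus I)(G^{-1}\oplus G),
\]
and Lemma~\ref{lem:shear} applies, since $G^{-1}=T(1/g)$.

Now let $q=e(1/n)$ and $c_k=\prod_{i=1}^k(1-q^i)$, which is nonzero for $k<n$. Let $G$ be the lower triangular matrix of Gaussian binomials $G_{kl}=c_k/(c_lc_{k-l})$, a scaled Toeplitz matrix. Newton's formula $z^k=\sum_lG_{kl}\prod_{i<l}(z-q^i)$, evaluated at $z=q^j$, gives $F_n=GDG^\top$ with $D_{ll}=\prod_{i<l}(q^l-q^i)$.
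\end{proof}

For sine and cosine transforms we first factor the filters that they diagonalize.

\begin{lemma}\label{lem:filter}
If $V$ is a Chebyshev matrix and $D$ is an invertible diagonal matrix, then $\rho(V^{-1}DV)=O(1)$.
\end{lemma}

\begin{proof}
Write $D$ as a product of three diagonal matrices, each equal to the identity outside an interval of length at most $n/2$. It suffices to treat one of them. Let $D_1$ be its part on that interval, and let $[A\ B]$ be the corresponding rows of $V$, with $A$ square. Then $A$ is a Chebyshev matrix. Let $Y=\mat{Y_1\\Y_2}$ be the corresponding columns of $V^{-1}$. We have $[A\ B]Y=I$ and
\[
 V^{-1}DV=I+Y(D_1-I)[A\ B].
\]
Put
\[
 G=\begin{bmatrix}I&-A^{-1}B\\0&I\end{bmatrix}\,(A^{-1}\oplus A\oplus I)\,\begin{bmatrix}I&0\\(A^{-1}\oplus I)Y_2&I\end{bmatrix}.
\]
Multiplying out gives $[A\ B]G=[I\ 0]$ and $G^{-1}Y=\mat{I\\0}$. Hence $V^{-1}DV=G(D_1\oplus I)G^{-1}$. By Lemmas~\ref{lem:structured} and~\ref{lem:shear}, $\rho(G)=O(1)$.
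\end{proof}

Fix a period $p\ge1$. For $a,b\in\{0,\half\}$ let $\V_{a,b}$ be the space of functions $f$ on $\Z+a$ with $f(x+p)=(-1)^{2b}f(x)$. For $\epsilon=\pm$ let $\V^\epsilon_{a,b}$ be the subspace with $f(-x)=\epsilon f(x)$. Coordinates on it are the values on a set $X^\epsilon_{a,b}$, which consists of
\begin{itemize}
\item the interior points $X_a^\circ=(\Z+a)\cap(0,p/2)$,
\item the point $0$ if $a=0$ and $\epsilon=+$,
\item the point $p/2$ if $p/2\in\Z+a$ and $\epsilon=(-1)^{2b}$.
\end{itemize}
The Fourier transform
\begin{equation}\label{eq:Fab}
 \mathcal F_{a,b}\colon\V_{b,a}\to\V_{a,b},\qquad (\mathcal F_{a,b}c)(x)=\sum_{y\in(\Z+b)/p\Z}c(y)\,e(xy/p),
\end{equation}
is invertible and preserves parity. Up to column scaling, its restriction to parity $\epsilon$ has the matrix
\[
 C^\epsilon_{a,b}=[\tau_\epsilon(2\pi xy/p)]_{x\in X^\epsilon_{a,b},\ y\in X^\epsilon_{b,a}},\qquad \tau_+=\cos,\quad\tau_-=\sin .
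\]
As $p$ runs over the even and odd integers, these are the sixteen discrete cosine and sine transforms.

\begin{theorem}[Trigonometric transforms without padding]\label{thm:trig}
For all $p,a,b,\epsilon$ we have $\rho(C^\epsilon_{a,b})=O(1)$.
\end{theorem}

\begin{proof}
Write $U_k=U_k(2\cos\theta)$ and $U_{-1}=0$. Then
\begin{align*}
 \cos k\theta&=\half(U_k-U_{k-2})\quad(k\ge1),& \sin(k+1)\theta&=\sin\theta\;U_k,\\
 \cos(k+\half)\theta&=\cos\tfrac\theta2\,(U_k-U_{k-1}),& \sin(k+\half)\theta&=\sin\tfrac\theta2\,(U_k+U_{k-1}).
\end{align*}
Let $V(X)$ be the Chebyshev matrix with nodes $2\cos(2\pi x/p)$, $x\in X$. The identities give
\begin{equation}\label{eq:CV}
 C^\epsilon_{a,b}=\Delta\,V(X^\epsilon_{a,b})\,T\,\Delta',
\end{equation}
with $\Delta,\Delta'$ diagonal and $T$ triangular Toeplitz, all invertible.

\emph{Claim. If $(a,\epsilon)$ is $(0,-)$ or $(\half,+)$, then $\rho(C^\epsilon_{a,a})=O(1)$.}

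Let $b\equiv p/2\pmod 1$. In both cases $X^\epsilon_{a,a}=X^\epsilon_{a,b}=X_a^\circ$. Put $g(t)=e(-t^2/2p)$. Bluestein's identity $e(xy/p)=g(x-y)/(g(x)g(y))$ shows that $C^\epsilon_{a,a}$ is a diagonal scaling of the symmetric matrix
\[
 M=[g(x-y)+\epsilon\,g(x+y)]_{x,y\in X_a^\circ}.
\]
On the integers $g$ is even and $g(t+p)=(-1)^pg(t)$. So convolution with $g$ over one period is an operator on $\V^\epsilon_{a,b}$, and its matrix is $M$. The columns of $C^\epsilon_{a,b}$ are eigenfunctions of this even convolution. By transposition, $M=(C^\epsilon_{b,a})^{-1}DC^\epsilon_{b,a}$ for a diagonal $D$, which is invertible because $M$ is. The claim now follows from \eqref{eq:CV}, Proposition~\ref{prop:toeplitz} and Lemma~\ref{lem:filter}.

By the claim and \eqref{eq:CV}, $\rho(V(X_a^\circ))=O(1)$ for both values of $a$. Each $X^\epsilon_{a,b}$ arises from $X_a^\circ$ by adding at most two points. Adding a point borders $V(X)$ by one row and one column. By block elimination, the bordered matrix is $V(X)\oplus[c]$ multiplied by two shears of rank at most one. So $\rho(V(X^\epsilon_{a,b}))=O(1)$, and \eqref{eq:CV} finishes the proof.
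\end{proof}

\section{Symmetric powers and exterior powers}\label{sec:powers}

Let $\E^d$ denote either the symmetric power $\Sym^d$ or the exterior power $\Alt^d$. On $\E^d(\C^n)$ we use the basis of monomials $e_{\ell_1}\cdots e_{\ell_d}$ with $0\le\ell_i<n$. We think of a monomial as $d$ particles on $n$ sites. The map $A\mapsto\E^d(A)$ is multiplicative and preserves monomial matrices. Up to a signed reordering of the basis,
\begin{equation}\label{eq:sum}
 \E^d(A_1\oplus\dots\oplus A_s)=\bigoplus_{k_1+\dots+k_s=d}\ \bigotimes_i\E^{k_i}(A_i).
\end{equation}
A \emph{layer} is a direct sum of invertible matrices of size one or two, with the coordinates arranged in any order.

\begin{lemma}\label{lem:layer}
Let $A$ be a layer. Each summand of \eqref{eq:sum} has $\rho=O(1)$. If $k$ of its particles lie in blocks of size two, it costs $O((1+k)^\alpha)$ per entry.
\end{lemma}

\begin{proof}
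Exterior powers of a $2\times2$ matrix have size at most two. An invertible $2\times2$ matrix is a bounded product of monomial matrices and copies of $\mat{1&1\\0&1}$. The symmetric powers of this matrix are the Pascal matrices $[j!/(i!\,(j-i)!)]_{i\le j}$, which are scaled triangular Toeplitz matrices. So the first claim follows from Proposition~\ref{prop:toeplitz} and \eqref{eq:rho}. The summand has size at most $2^k$, since a block of size two with $k_i$ particles contributes a factor of at most $k_i+1$.
\end{proof}

Put
\[
 \eta(n,d)=\frac{\log2n}{\log(2+n/d)},\qquad
 \beta(N;n,d)=N\,h(N)\min\{\eta(n,d),\log\log4N\}.
\]
Note that $\eta\ge\half$. The function $\beta$ increases with $N$ and $d$, and it changes by a bounded factor when its arguments do.

\begin{theorem}[FFT algorithms, powers of a transform]\label{thm:powers}
Let $A$ be invertible of size $n$, let $d\ge1$, and let $D=\dim\E^d(\C^n)\ge1$. Then
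\[
 L(\E^d(A))=O\bigl(\rho(A)\,\beta(D;n,d)\bigr).
\]
\end{theorem}

\begin{proof}
By Jacobi's formula for complementary minors, $\Alt^d(A)$ and $\Alt^{n-d}(A^{-\top})$ differ by monomial factors. So in the exterior case we may assume $d\le n/2$. In both cases we then have $D\ge2^{\min(d,n-1)}$. If $d\le\sqrt n$, then $\eta=O(1)$. Otherwise $\eta\le\log2n=O(\log\log4D)$. It therefore suffices to prove the bound $O(D\,h(D)\,\eta)$ for one round $A$.

Let $u=n/d$, and let $b$ be the largest power of two with $b\le\max(2,\sqrt u)$. Apply the Cooley--Tukey factorization along a chain of subgroups in each $\Gamma_i$. This writes $A$ as a product of $O(\log 2n/\log b)=O(\eta)$ rounds in which all groups have order at most $b$. We show that $\E^d$ of such a round costs $O(D\,h(D))$. For $b=2$ this follows from the first claim of Lemma~\ref{lem:layer}. So let $b>2$. Then $u\ge16$ and $d\le\log D$.

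Consider a summand of \eqref{eq:sum} for $\bigoplus F_{\Gamma_i}$. Its factors with $k_i\le1$ multiply to the Fourier matrix of an abelian group, which costs $O(h(D))$ per entry. Let $c=\sum_{k_i\ge2}k_i$ be the number of particles in the other factors. Each $F_{\Gamma_i}$ is a product of at most $\log b$ layers and of monomial matrices. By Lemma~\ref{lem:layer}, applied to all these factors at once, they cost $O(c^\alpha\log b)$ per entry.

Choose a monomial uniformly and order its particles at random. Given the site of the first particle, the second lies at any given site with probability at most $2/n$. So the mean of $c$ is at most $2d^2b/n\le2d/\sqrt u$. By concavity, the mean of $c^\alpha\log b$ is
\[
 O(d^\alpha u^{-1/4}\log u)=O(d^\alpha)=O(h(D)).\qedhere
\]
\end{proof}

For type $A$ we need one more operation. For a linear form $\psi$ on $\C^n$, the contraction $\iota_\psi\colon\E^r(\C^n)\to\E^{r-1}(\C^n)$ sends $u_1\cdots u_r$ to $\sum_i\pm\psi(u_i)\prod_{l\ne i}u_l$. The sign is $+$ for $\Sym$ and $(-1)^{i-1}$ for $\Alt$. We write $\iota$ for the contraction with the sum of all coordinates. The \emph{charge} of a monomial is $\ell_1+\dots+\ell_r$. Direct contraction costs about $r$ operations per monomial. We need a smaller cost, even when the input fills only a thin band of charges.

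\begin{proposition}\label{prop:contract}
Let $r\ge2$, $n\ge2r$ and $N=\frac rn\dim\E^r(\C^n)$. There is a set $\mathcal J$ of $r$ consecutive integers such that $\iota$, restricted to the monomials whose charge lies in $\mathcal J$ modulo $n$, costs $O(Nr^\alpha)$.
\end{proposition}

\begin{proof}
The binomial formulas for the dimensions give $\dim\E^{r-1}(\C^n)\le2N$. Let $J=\lceil\log r\rceil$. For $0\le j\le J$ let $\iota_j$ be the contraction with the sum of the coordinates at multiples of $2^j$. Thus $\iota_0=\iota$. Let $g_j$ be the layer that sends $e_{x+2^j}$ to $e_{x+2^j}+e_x$ whenever $2^{j+1}\mid x$ and $x+2^j<n$, and fixes the other basis vectors. The form defining $\iota_j$ is the composition of $g_j$ with the form defining $\iota_{j+1}$. Hence
\begin{equation}\label{eq:step}
 \iota_j=\E^{r-1}(g_j^{-1})\,\iota_{j+1}\,\E^r(g_j).
\end{equation}

Let $k_j$ be the number of particles of a monomial at multiples of $2^j$. Applying $\iota_j$ directly to that monomial costs $O(k_j)$. For a uniform monomial, $k_j$ is hypergeometric in the exterior case and beta-binomial in the symmetric case. Its mean is $\mu_j=r\lceil n/2^j\rceil/n\le2r/2^j$, and its variance is at most $2\mu_j$. Call a monomial \emph{heavy} at step $j$ if $k_j>2\mu_j$, and \emph{light} otherwise. On heavy monomials $k_j\le2(k_j-\mu_j)^2/\mu_j$. Therefore
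\begin{equation}\label{eq:heavy}
 \sum_{\text{heavy}}k_j\le4\dim\E^r(\C^n).
\end{equation}
The number $k_j$ is constant on each summand \eqref{eq:sum} of $\E^r(g_j)$. On a light summand the charges differ by at most $2^jk_j\le4r$.

Let $B_j$ be the set of monomials whose charge is, modulo $n$, within distance $4rj$ of $\mathcal J$. The input $v_0$ is supported on $B_0$. Suppose $v_j$ is supported on $B_j$, with $j<J$. Apply $\iota_j$ directly to its heavy part. Apply $\E^r(g_j)$ to its light part, using only the light summands that meet $B_j$. These summands lie in $B_{j+1}$, so the result $v_{j+1}$ is supported there. Compute $\iota_{j+1}v_{j+1}$ recursively, apply $\E^{r-1}(g_j^{-1})$ on the whole space, and add the two results. By \eqref{eq:step} this gives $\iota_jv_j$. At step $J$ apply $\iota_J$ directly.

We average the cost over the $n$ positions of $\mathcal J$ modulo $n$. A given monomial lies in $B_j$ with probability at most $(8j+1)r/n$. The contributions are as follows.
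\begin{itemize}
\item By \eqref{eq:heavy}, the heavy part of step $j$ has mean cost $O((j+1)N)$.
\item By Lemma~\ref{lem:layer}, the light part has mean cost $O((j+1)N(r/2^j)^\alpha)$.
\item By Lemma~\ref{lem:layer} and concavity, $\E^{r-1}(g_j^{-1})$ and the addition cost $O(N(r/2^j)^\alpha)$.
\item Since $\mu_J\le2$, the last step has mean cost $O(JN)$.
\end{itemize}
The sum is $O(N(r^\alpha+J^2))=O(Nr^\alpha)$. Some position of $\mathcal J$ attains this bound, and the choice does not depend on the input.
\end{proof}

\section{FFT for weight lattices of arbitrary rank}\label{sec:lattices}

Let $R$ be a reduced irreducible root system of rank $d$, with long roots of squared length $2$. Let $W$ be its Weyl group, and let $Q,Q^\vee,P,P^\vee$ be the root, coroot, weight and coweight lattices. Choose a lattice $\Lambda\in\{P^\vee,P\}$, a level $n\ge1$ and a homomorphism $\sigma\colon W\to\{\pm1\}$. The groups of nodes and of labels,
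\[
 X=n^{-1}\Lambda/Q^\vee,\qquad Y=P/n\Lambda^*,
\]
are dual to each other under $e(\langle\lambda,\theta\rangle)$. Call a $W$-orbit in $X$ or $Y$ \emph{admissible} if $\sigma$ is trivial on its stabilizers.

\begin{definition}\label{def:K}
The \emph{Chebyshev transform} of $(R,\Lambda,n,\sigma)$ is the matrix
\[
 K=[\varphi_\lambda(\theta)]_{\theta,\lambda},\qquad \varphi_\lambda(\theta)=\sum_{w\in W}\sigma(w)\,e(\langle w\lambda,\theta\rangle),
\]
where $\theta$ and $\lambda$ run over representatives of the admissible orbits in $X$ and $Y$.
\end{definition}

Other representatives only change the signs of rows and columns, and the nodes can be taken in the fundamental simplex. The matrix $K$ describes the Fourier transform from $Y$ to $X$ on the functions with $f\circ w=\sigma(w)f$. Signed orbit sums are orthogonal bases of these spaces. So $K$ is square, and it is unitary after scaling rows and columns. We denote its size by $N$ and assume $N\ge1$.

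For $\sigma=1$, the functions $\varphi_\lambda/|W|$ are the Chebyshev polynomials of the first kind used in \cite{Seifert}. For $\sigma=\det$, division of the rows by the Weyl denominator gives those of the second kind. The grid $\Lambda=P^\vee$ is that of \cite{HP}. The grid $\Lambda=P$ is that of \cite{HWa}, and with $\sigma=\det$ it gives the Kac--Peterson matrix up to a scalar and complex conjugation.

\begin{proposition}\label{prop:BCD}
In the types $B_d$, $C_d$ and $D_d$ we have $L(K)=O(\beta(N;n,d))$.
\end{proposition}

\begin{proof}
Write weights in the standard coordinates and nodes in the dual coordinates. With $Z=\Z^d\cup(\Z+\half)^d$ the lattices are
\[
\begin{array}{c|ccc}
 &\text{weights }P&\text{nodes }n^{-1}P^\vee&\text{nodes }n^{-1}P\\\hline
 B_d&Z&n^{-1}\Z^d&n^{-1}Z\\
 C_d&\Z^d&n^{-1}Z&(2n)^{-1}\Z^d\\
 D_d&Z&n^{-1}Z&n^{-1}Z
\end{array}
\]
In every case $P=\bigcup_{b\in\mathcal B}(\Z+b)^d$ and $n^{-1}\Lambda=p^{-1}\bigcup_{a\in\mathcal A}(\Z+a)^d$. Here $p\in\{n,2n\}$, and each of $\mathcal A,\mathcal B$ is $\{0\}$ or $\{0,\half\}$.

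Use $x=p\theta$ as coordinate on $X$. Split the functions on $X$ by the coset on which they are supported, and by their character under translation by $p\Z^d/pQ^\vee$. This group has order $|\mathcal B|$. Doing the same on $Y$ gives
\[
 \C^X=\bigoplus_{a\in\mathcal A,\,b\in\mathcal B}\V_{a,b}^{\otimes d},\qquad
 \C^Y=\bigoplus_{a\in\mathcal A,\,b\in\mathcal B}\V_{b,a}^{\otimes d}.
\]
By \eqref{eq:Fab}, the Fourier transform from $Y$ to $X$ is $|\mathcal A|\bigoplus\mathcal F_{a,b}^{\otimes d}$.

Let $W_0$ be the group of all signed permutations. Then $[W_0:W]\le2$, and $\sigma$ has $[W_0:W]$ extensions to $W_0$. The $\sigma$-isotypic subspace is the direct sum of the isotypic subspaces of these extensions. An extension takes a value $\epsilon$ on the sign changes and a value $\pm1$ on the transpositions. Its isotypic subspace in $\V_{a,b}^{\otimes d}$ is accordingly $\Sym^d$ or $\Alt^d$ of $\V_{a,b}^\epsilon$. In the monomial bases, $K$ thus becomes a direct sum of at most eight scaled matrices $\E^d(C^\epsilon_{a,b})$, whose sizes add up to $N$.

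The two basis changes cost $O(N)$. Indeed, $W$ has index at most four in the group generated by $W_0$ and the translations above. Every old or new basis vector is supported on one orbit of that group. So the basis changes are block diagonal, with blocks of size at most four.

Each nonempty $C^\epsilon_{a,b}$ has size between $n/4$ and $2n$. Theorems~\ref{thm:trig} and~\ref{thm:powers} give the result.
\end{proof}

In type $A$ the transform is closely related to a power of $F_n$, as is familiar from the theory of fusion rings \cite{KS}. However, that power is too large when the level exceeds the rank by much. We compute only its values at nodes with a zero coordinate and recover the rest by interpolation.

\begin{proposition}\label{prop:A}
In type $A_d$ we have $L(K)=O(\beta(N;n,d))$.
\end{proposition}

\begin{proof}
Put $r=d+1$, $\one=(1,\dots,1)$ and $|\ell|=\sum\ell_i$. Then $P=P^\vee=\Z^r/\Z\one$, with pairing $\ell\cdot s-|\ell||s|/r$. The lattice $Q$ consists of the integer vectors of sum zero. Labels $\ell$ and nodes $s/n$ are both indexed by $P/nQ$, and $K$ is symmetric.

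Let $\E=\Sym$ if $\sigma=1$ and $\E=\Alt$ if $\sigma=\det$, and put $D=\dim\E^r(\C^n)$. Counting points of the simplex gives $N=\binom{n+d}d$ and $N=\binom{n-1}d$, respectively. In both cases $N=rD/n$. We may assume $N\ge2$. Then $N\ge r$, and $n>r$ in the exterior case.

For $u\in\C^n$ write $\hat u=F_nu$. For $s\in\Z^k$ define a linear form on $\E^k(\C^n)$ by
\[
 \Phi(u_1\cdots u_k,s)=\sum_{w\in S_k}\sigma(w)\prod_i\hat u_{w(i)}(s_i),
\]
where indices are read modulo $n$ and $\sigma$ is the trivial or the sign character. The values $\Phi(v,s)$ are the coordinates of $\E^k(F_n)v$, up to fixed nonzero factors. Expansion along the first coordinate gives
\begin{equation}\label{eq:pin}
 \Phi(v,(0,s'))=\Phi(\iota v,s').
\end{equation}

Fix a set $\mathcal J$ of $r$ consecutive integers. By adding multiples of $\one$, represent each label by a vector with $|\ell|\in\mathcal J$. The orbit of a label is determined by $|\ell|$ and the multiset of its residues modulo $n$. For an input $(c_\ell)$ put
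\[
 v_j=\sum_{|\ell|=j}c_\ell\,e_{\ell_1}\cdots e_{\ell_r},\qquad f_j(s)=\Phi(v_j,s)\qquad(j\in\mathcal J).
\]
The output at the node $s/n$ is $\sum_je(-j|s|/nr)f_j(s)$, and
\begin{equation}\label{eq:homog}
 f_j(s+t\one)=e(jt/n)f_j(s).
\end{equation}
Call the rotation class of the multiset $s\bmod n$ a \emph{necklace}. In the exterior case only sets occur. Fix a representative $s\in\Z^r$ of each necklace.

\emph{Claim 1. There are $O(D/n)=O(N/r)$ necklaces.}

A rotation of order $o>1$ fixes no monomial unless $o\mid r$. In that case it fixes $\dim\E^{r/o}(\C^{n/o})\le D^{1/o}$ monomials. At most $\gcd(n,r)$ rotations have such an order, and $\gcd(n,r)\le1+\log D$. Burnside's lemma bounds the number of necklaces by $(D+(1+\log D)\sqrt D)/n$. This proves the claim.

The nodes belonging to the necklace of $s$ are represented by $s+(kn,0,\dots,0)$ with $0\le k<r$. The outputs there are $\sum_je(-jk/r)\,e(-j|s|/nr)f_j(s)$. They follow from the $f_j(s)$ by a scaling and a Fourier transform of length $r$. By Claim~1 this costs $O(N\,h(N))$ in total. It remains to compute the $f_j(s)$.

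\emph{The case $n<100r$.} Divide $\mathcal J$ into $\lceil r/n\rceil$ intervals of length at most $n$. For each interval, apply $\E^r(F_n)$ to the sum of its $v_j$. By \eqref{eq:homog}, one Fourier transform of length $n$ for each necklace then separates the $f_j(s)$. We have $D\le100N$ and $\lceil r/n\rceil D\le101N$. Proposition~\ref{prop:toeplitz}, Theorem~\ref{thm:powers} and Claim~1 give the required bound.

\emph{The case $n\ge100r$.} Here $N\ge2^{r-1}$, so $r^\alpha$ and $\log^2r$ are $O(h(N))$. Take $\mathcal J$ from Proposition~\ref{prop:contract} and divide it into at most eight intervals of length at most $b=\lceil r/8\rceil$. Call a node or label \emph{typical} if its coordinates have at least $b$ distinct residues modulo $n$, and \emph{rare} otherwise.

For one interval $\mathcal I$ let $v=\sum_{j\in\mathcal I}v_j$, and compute $\E^{r-1}(F_n)\,\iota v$. As $\dim\E^{r-1}(\C^n)\le2N$, this costs $O(\beta(N;n,d))$ by Proposition~\ref{prop:contract} and Theorem~\ref{thm:powers}. By \eqref{eq:pin} we now know $\Phi(v,s)$ whenever $s$ has a zero coordinate. Let $s$ represent a typical necklace. For $b$ distinct residues $t$ occurring in $s$, we know the value
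\[
 \Phi(v,s-t\one)=\sum_{j\in\mathcal I}e(-t/n)^{j}f_j(s).
\]
Interpolation at the distinct points $e(-t/n)$ gives all $f_j(s)$ with $j\in\mathcal I$. By Claim~1 the interpolations cost $O(N\log^2r)$ in total. So the rows of $K$ at typical nodes cost $O(\beta(N;n,d))$. In the exterior case there are no other rows.

Let $\sigma=1$. The block of $K$ with rare nodes and typical labels is the transpose of a submatrix of the rows just treated, so it obeys the same bound. What is left is the block with rare nodes and rare labels. It can be multiplied out directly at cost $O(N)$, by the following claim.

\emph{Claim 2. The number $N_0$ of rare nodes satisfies $N_0^2\le N$.}

For $r\le8$ there are none, so let $r>8$. Nodes correspond to the tuples of $r$ nonnegative integers with sum $n$, namely the cyclic gaps between the coordinates. The number of distinct residues is the number of nonzero gaps. With $u=n/r\ge100$ and Euler's number $\mathrm e$,
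\[
 N_0\le\sum_{1\le k<r/8}\binom rk\binom{n-1}{k-1}\le2^r(8\mathrm e u)^{r/8},
 \qquad N\ge u^{r-1}\ge u^{3r/4}.
\]
Since $4(8\mathrm e)^{1/4}<10\le\sqrt u$, we get $N_0^2\le u^{3r/4}$. This proves the claim and the proposition.
\end{proof}

\begin{theorem}[FFT algorithms, all simple types]\label{thm:main}
Let $K$ be the Chebyshev transform of Definition~\ref{def:K} for any reduced irreducible root system of rank $d$, either lattice $\Lambda$, any sign character and any level $n$. Let $N\ge4$ be its size. Then $K$ and $K^{-1}$ have cost
\[
 O\Bigl(N(\log N)^{\alpha}\min\Bigl\{\log\log N,\ \frac{\log2n}{\log(2+n/d)}\Bigr\}\Bigr),
\]
where one can take $\alpha=\half$ and the constant is absolute. In particular, the cost is always $O(N\sqrt{\log N}\log\log N)$. If $d\le n^{1-\varepsilon}$ with $0<\varepsilon\le1$, it is $O(\varepsilon^{-1}N\sqrt{\log N})$.
\end{theorem}

\begin{proof}
The classical types are covered by Propositions~\ref{prop:BCD} and~\ref{prop:A}. For the five exceptional types, unfolding and \eqref{eq:fft} give the cost $O(|X|\,h(|X|))$, and $|X|$ has order $n^d$. An element $w\ne1$ fixes only $O(n^{d-1})$ points of $X$, and free orbits are admissible. So $N\ge|X|/(2|W|)$ for large $n$. Only finitely many matrices remain, and they affect only the constant.

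The inverse is a diagonal scaling of $\overline K^{\top}$. Conjugation preserves the cost, and transposition preserves its order. Finally, $\eta(n,d)\le1+1/\varepsilon$ if $d\le n^{1-\varepsilon}$.
\end{proof}

\begin{corollary}
\begin{enumerate}
\item For all semi-simple types, the Chebyshev transform of size $N\ge2$ costs $O(N\log N)$, with an absolute constant.
\item Let the complexified fusion ring of a simple Lie algebra at level $k$ have dimension $N\geq4$, and put $n=k+h^\vee$, where $h^\vee$ is the dual Coxeter number. Two elements, given in the basis of irreducible representations, can be multiplied within the bound of Theorem~\ref{thm:main}, using $N$ non-scalar multiplications.
\end{enumerate}
\end{corollary}

\begin{proof}
A semi-simple transform is the Kronecker product of the transforms of its simple factors. By Theorem~\ref{thm:main} with $\alpha=\half$, a factor of size $N_i\ge2$ costs $O(\log N_i)$ per entry. These costs add up to $O(\log N)$.

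By the Verlinde formula \cite{Beauville}, evaluation of characters at the admissible nodes for $\Lambda=P$ and $\sigma=\det$ is an isomorphism from the fusion ring onto $\C^N$. By Weyl's character formula its matrix is $K$ with scaled rows. So a product takes two transforms, $N$ multiplications and one inverse transform.
\end{proof}

One might hope that a large Weyl group makes the transform cheaper per entry than an ordinary Fourier transform. In the following family it does not.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, let $b\ge d(d+1)$ be even, and let $n=b^2$. Take $R=C_d$, $\Lambda=P$ and $\sigma=\det$. For $\Gamma=(\Z/b\Z)^{2d}$ we have $|\Gamma|\ge N$ and
\[
 L(F_\Gamma)/|\Gamma|=O\bigl(1+L(K)/N\bigr).
\]
\end{proposition}

\begin{proof}
Here $K$ is a multiple of $\Alt^d(S)$, where $S=[\sin(\pi xy/n)]_{0<x,y<n}$. So $N=\binom{n-1}d\le|\Gamma|$. The columns of $S$ form a basis of the odd functions on $\Z/2n\Z$, and $S^2=\frac n2I$. Let $M$ be the convolution on these functions with the even kernel that takes the value $e(-t^2/2b)$ at $2bt$ and vanishes elsewhere. Then $M=SDS$ with $D$ diagonal, so $\Alt^d(M)$ costs $2L(K)+O(N)$.

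Use as coordinates the values on the cosets $x+2b\Z$ for $0<x<b$, together with $b-1$ further values. On each of these cosets $M$ acts by a diagonal scaling of $F_b$. By \eqref{eq:sum}, $\Alt^d(M)$ contains $t=\binom{b-1}d$ scaled copies of $F_b^{\otimes d}$ as direct summands. Moreover,
\[
 \frac{tb^d}N\ge\prod_{i=1}^d\Bigl(1-\frac ib\Bigr)\ge\frac12 .
\]
The matrix $F_\Gamma$ is a product of two permuted direct sums, each of $b^d\ge t$ copies of $F_b^{\otimes d}$. So it can be computed with $2\lceil b^d/t\rceil=O(|\Gamma|/N)$ scaled applications of $\Alt^d(M)$.
\end{proof}

Every lower bound for these abelian transforms therefore passes to $K$. Lower bounds of order $\sqrt{\log|\Gamma|}$ per entry are discussed in \cite[Sect.~14.3]{Ye}. We do not use them.

\begin{example}
Both examples of \cite{Seifert} are covered for every $n$. The transform of type $A_2$ given there has labels $(k,\ell)$ with $0\le k,\ell<n$ and nodes in $\frac1{3n}P^\vee$. It is a submatrix of a multiple of $K$ at level $3n$, which has size $O(n^2)$. The transform of type $C_2$ evaluates the symmetrized products $T_k(u)T_\ell(v)$, $k,\ell<n$, at pairs of zeros of $T_n$. It is a scaling of $\Sym^2(C^+_{1/2,0})$ with $p=2n$. Both cost $O(n^2\sqrt{\log n})$.

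In rank two, unfolding and \eqref{eq:fft} give the same order. The difference appears when the rank grows. The transform of the first kind of type $A_d$ at level $d$ has size $N=\binom{2d}d$ and costs $O(N\sqrt d\log d)$. Unfolding would handle $(d+1)d^d$ numbers.
\end{example}

\begin{remark}
We do not know whether the factor $\log\log N$ can be removed for all ranks and levels. We make no claim about numerical stability or about the time needed to prepare the constants. In large rank our theorem concerns the transforms on the simplex. It does not give a uniform bound for bases indexed by a box of weights, such as the one in the $A_2$ example.
\end{remark}

\end{document}
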